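# Proper priors, optimal posteriors, and minimax concave penalized likelihood estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimax concave penalized (MCP) estimator is known to be a maximum a posteriori estimator under an improper hierarchical prior, provided latent scales are maximized over rather than integrated out. We show that it is also the ordinary posterior mode under a proper prior with a continuous density, and that the whole posterior under this prior is rate optimal. The prior adds a geometric mean to the penalty and does not depend on the design. For an arbitrary likelihood, the MCP estimator is the mode whenever it discards a variable. With more variables than observations it is the mode for every data set. For least squares, a proper prior with the latter property exists if and only if the design is rank deficient. In the Gaussian linear model the posterior contracts at the minimax rate $s\log(ep/s)$ and satisfies a Bernstein–von Mises theorem centered at the MCP estimator, whereas the earlier prior leaves a squared error of order at least $p/\log p$. The same construction gives a rate optimal posterior whose only local maximum is the LASSO.

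**AMS 2000 subject classifications:** Primary 62J07, 62F15; secondary 62C20.

**Keywords and phrases:** Bernstein–von Mises theorem, Lasso penalty, minimax concave penalty, posterior contraction, posterior mode, proper prior, sparsity.

## 1. Introduction

Calling a penalized estimator a posterior mode says little about the rest of the posterior. The LASSO, for instance, is the mode under independent double exponential priors [19]. Castillo, Schmidt-Hieber and van der Vaart [3] prove that, at the penalty levels which make this mode accurate, the posterior for a sparse normal mean lies far from the truth. Bounded penalties have a further difficulty. Their exponentials are not integrable, so the associated priors are usually treated as formal devices; see [7] for a recent example.

The main example is Zhang's minimax concave penalty [21]. Partition $\theta\in\mathbb R^p$ into blocks $\theta_1,\dots,\theta_L$ of dimensions $p_1,\dots,p_L$. Given a negative log-likelihood $g$ and constants $\lambda,a,w_i>0$, an MCP estimator is a minimizer of

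$$G(\theta)=g(\theta)+P(\theta),\qquad P(\theta)=\sum_{i=1}^Lw_i\,\rho(\|\theta_i\|),\qquad \rho(t)=\lambda\int_0^t\Big(1-\frac{x}{a\lambda}\Big)_+dx. \tag{1.1}$$

We allow $a=\infty$, which gives the LASSO. Following Takada [18] and Strawderman and Wells [16], Strawderman, Wells and Schifano [17, Thms. 2.3 and 2.7] show that minimizing (1.1) is equivalent to minimizing

$$g(\theta)+\sum_{i=1}^Lw_i\Big\{\gamma_i\|\theta_i\|+\frac a2(\gamma_i-\lambda)^2\Big\} \tag{1.2}$$

over $\theta$ and $\gamma\in\mathbb R_+^L$. The MCP estimator is therefore a joint maximum a posteriori (MAP) estimator under a scale mixture of normal distributions. Polson and Scott [10] place this result in a general theory of envelope representations.

This interpretation has three limitations. The prior is improper. The latent scales are profiled out, and integrating them out changes the estimator [17, Rem. 2.2]. Finally, as Theorem 2.5 below shows, the posterior is far from the truth for every design.

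Other priors are known to have good posteriors. They include spike-and-slab priors [3, 5] and continuous shrinkage priors [1, 15]. The closest results are those of Ročková [13] and Ročková and George [14], for whose spike-and-slab LASSO both the mode and the posterior attain optimal or nearly optimal rates. Their mode, however, is a new estimator. Gribonval [6] observes that one penalized estimator can have several Bayesian interpretations, by writing posterior means as penalized estimators. To our knowledge, no prior was known whose posterior is rate optimal and whose mode is exactly the MCP estimator, or exactly the LASSO.

We construct such a prior, removing all three limitations. Section 2.1 proves that it is proper, proves the equivalence with (1.1), and determines when an equivalence of this kind is possible. Section 2.2 establishes the contraction rate. Section 2.3 shows that the posterior is asymptotically normal about the MCP estimator. Proofs are in the appendices.

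## 2. Main results

### 2.1. The MCP estimator as the posterior mode under a proper prior

For constants $b,\Gamma>0$, let $u(t)=\min(t,1)(1+bt)^2$ and define

$$V(\theta)=\prod_{i=1}^Lu(\|\theta_i\|)^{p_i},\qquad R(\theta)=\Gamma\,V(\theta)^{1/(4p)},\qquad \pi(\theta)\propto\exp\{-P(\theta)-R(\theta)\}. \tag{2.1}$$

Thus $R$ is a multiple of a power of a geometric mean. It is nonnegative, and it vanishes exactly on

$$\mathcal Z=\{\theta:\theta_i=0\text{ for some }i\}.$$

The density $\pi$ is continuous and positive, and the posterior modes are the minimizers of $F=G+R$.

**Theorem 2.1.** *The prior (2.1) is proper for all $\lambda,b,\Gamma,w_i>0$ and $a\in(0,\infty]$.*

In the next result $g$ is any function into $(-\infty,\infty]$ that is not identically infinite. No convexity or smoothness is required.

**Theorem 2.2.**

*(i) If $G$ has a minimizer in $\mathcal Z$, then $\arg\min F=\mathcal Z\cap\arg\min G$.*

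*Suppose further that $g(\theta)=f(X\theta)$ for an $n\times p$ matrix $X$ and an arbitrary function $f$.*

*(ii) Let $\operatorname{rank}X\le L-1$. If $a<\infty$, then $\arg\min F=\arg\min G$. If $a=\infty$, then $\arg\min F=\mathcal Z\cap\arg\min G$, and this set is nonempty whenever $G$ has a minimizer.*

*(iii) If $\operatorname{rank}X\le L-2$, then $F$ and $G$ have the same strict local minimizers.*

*(iv) Let $g(\theta)=\frac12\|y-X\theta\|^2$, $a=\infty$, $p_i=w_i=1$ and $\operatorname{rank}X\le p-2$. Suppose the LASSO solution is unique for $X$ and for each matrix obtained by deleting one column of $X$. Then the LASSO estimator is the only local minimizer of $F$.*

Parts (ii) and (iii) cover generalized linear models and the Cox partial likelihood. The uniqueness assumption in (iv) holds with probability one when the entries of $X$ have a joint density [20].

One can always move the mode of a density by adding a narrow spike, but this leaves the old modes in place. Parts (iii) and (iv) show that (2.1) behaves differently: it neither adds nor removes a strict local mode. The reason is that $R$, like $P$, is concave in the block norms. The principle that concave penalties have sparse minimizers is classical [e.g., 11], and penalties that vanish on sparse vectors have been used for optimization purposes [e.g., 2].

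Under full column rank, part (i) omits the data for which the MCP estimator keeps every block. This exception cannot be avoided.

**Theorem 2.3.** *Let $g(\theta)=\frac12\|y-X\theta\|^2$ with $\operatorname{rank}X=p$. Let $\pi_0:\mathbb R^p\to[0,\infty)$ be measurable and not identically zero. Suppose that, for every $y$, some minimizer of $G$ maximizes $e^{-g}\pi_0$.*

*(i) If $a<\infty$, then $\int\pi_0=\infty$.*

*(ii) If $a>\max_iw_i/\lambda_{\min}(X'X)$, then $\pi_0\propto e^{-P}$.*

For ungrouped least squares with $a<\infty$, Theorems 2.1–2.3 give a complete answer. The MCP estimator is a posterior mode under some proper prior, for all data, if and only if $\operatorname{rank}X<p$.

**Remark 2.4.** If latent variables may be maximized over, as in [17], then no exception is needed. Let $a<\infty$, write $J(\theta,\gamma)$ for the sum in (1.2), and put

$$c(\theta)=e^{P(\theta)+R(\theta)}\int_{\mathbb R_+^L}e^{-J(\theta,\gamma)}d\gamma .$$

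The density proportional to $\exp\{-J(\theta,\gamma)-\zeta c(\theta)\}$ on $\gamma\in\mathbb R^L_+$, $\zeta\ge0$ is proper, because its $\theta$-marginal is (2.1). Joint maximization of the posterior sets $\zeta=0$ and returns (1.2), for every $g$. Hence (1.2) is itself a joint MAP problem under a proper prior to which the results below apply.

### 2.2. Posterior contraction

From now on $p_i=w_i=1$, and

$$y=X\theta^*+\epsilon,\qquad \epsilon\sim \mathrm N_n(0,I_n),\qquad g(\theta)=\tfrac12\|y-X\theta\|^2,$$

where the columns of $X$ have norm at most one. With columns of norm $\sqrt n$, squared estimation errors below would be divided by $n$. We write $\Pi(\cdot\mid y)$ for the posterior.

We first record what happens under the earlier prior. This is a version of the negative result in [3] that holds for every design.

**Theorem 2.5.** *Suppose the logarithm of a prior density is $K$-Lipschitz in each coordinate, and the posterior is proper. Then, for every $y$ and every $c\in\mathbb R^p$,*

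$$\Pi\Big(\|\theta-c\|^2\le\frac{p}{16(1+K)^2}\ \Big|\ y\Big)\le e^{-p/8}.$$

*This applies to $e^{-P}$ with $K=\lambda$, and to the $\theta$-marginal of the prior in (1.2) with $K=\lambda+a^{-1/2}$.*

For fixed $a$ and $\lambda^2=O(\log p)$, those posteriors have squared error of order at least $p/\log p$, however sparse $\theta^*$ is.

The effect of $R$ can be seen from a volume calculation. Draw $\theta$ uniformly from $\{\theta\in[-1,1]^p:\prod_i|\theta_i|\le e^{-D}\}$. The variables $-\log|\theta_i|$ are independent exponentials conditioned to have a large sum, and they divide that sum as uniform spacings. Each coordinate is therefore of order one with probability of order $p/D$. Although one zero coordinate makes the product vanish, nearly all the volume lies where most coordinates are tiny.

We tie $b$ and $\Gamma$ to a single hyperparameter $\tau\ge1$:

$$b=e^{-8\tau},\qquad \Gamma=4p\exp\{1/(4b^2)\}. \tag{2.2}$$

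Approximate sparsity will be measured by

$$\nu(\theta)=\sum_i\min\Big(\frac{|\theta_i|}{2\sqrt\tau},1\Big),\qquad |\theta|_b=\#\{i:|\theta_i|>b\}.$$

Let $S$ be a set of size $s$ containing the support of $\theta^*$, and define

$$B=\sup_\theta\Big\{P(\theta^*)-P(\theta)-\tfrac18\|X(\theta-\theta^*)\|^2\Big\},\qquad r=56s\tau+2s\lambda+B+2\sum_{i\in S}\log(1+b|\theta_i^*|).$$

For the MCP, $B\le P(\theta^*)\le sa\lambda^2/2$ for every design. For the LASSO, $B\le2s\lambda^2/\kappa^2$, where

$$\kappa=\inf\{\sqrt s\,\|Xh\|/\|h_S\|_1:\ h\ne0,\ \|h_{S^c}\|_1\le\|h_S\|_1\}$$

is the compatibility constant. This follows from $P(\theta^*)-P(\theta^*+h)\le\lambda(\|h_S\|_1-\|h_{S^c}\|_1)\le\lambda\sqrt s\|Xh\|/\kappa$.

**Theorem 2.6.** *Let $1\le s\le p-2$ and $\tau\ge\log(ep/s)$, and use the prior (2.1)–(2.2). For every design, every $\lambda>0$, $a\in(0,\infty]$ and $t\ge0$, with probability at least $1-e^{-t}$,*

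$$\int\exp\Big\{\tfrac18\|X(\theta-\theta^*)\|^2+\tau\nu(\theta)+\tau|\theta|_b\Big\}\,\Pi(d\theta\mid y)\le e^{r+4t}.$$

For $k\ge1$, let $\phi(k)$ be the minimum of $\|Xd\|^2$ over unit vectors with at most $k$ nonzero entries. Note that $\phi(k)\le1$.

**Corollary 2.7.** *Under the conditions of Theorem 2.6,*

$$\mathrm E\int\|X(\theta-\theta^*)\|^2\,\Pi(d\theta\mid y)\le8r+32.$$

*Moreover, with probability at least $1-e^{-r/4}$,*

$$\Pi\Big(\|\theta-\theta^*\|^2>\frac{289\,r}{\phi(36r/\tau)}\ \Big|\ y\Big)\le e^{-r}.$$

Suppose that $a<\infty$ is fixed, that $\tau$ and $\lambda^2$ are of order $\log(ep/s)$, and that $\|\theta^*\|_\infty$ is at most a fixed power of $ep/s$. Then $r=O(s\log(ep/s))$, which is the minimax order for well conditioned designs [12]. The prediction bound needs no condition on the design, and the estimation bound needs only a lower sparse eigenvalue of order $O(s)$. The same rates hold for the LASSO when $\kappa$ is bounded below.

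If $s$ is unknown, taking $\tau$ and $\lambda^2$ of order $\log p$ gives the usual rate $s\log p$. The last term of $r$ is the familiar cost of polynomial prior tails [cf. 4].

### 2.3. Asymptotic normality about the MCP estimator

Now let $S$ be the support of $\theta^*$, and let $\theta^o$ be the least squares estimator supported on $S$.

**Theorem 2.8.** *Fix $a<\infty$, $A\ge2$ and $\phi_0>0$. There is a constant $C=C(a,A,\phi_0)$ with the following property. Consider the prior (2.1)–(2.2) along any sequence of problems with $p\to\infty$ and*

$$1\le s\le p/C,\qquad \phi(Cs)\ge\phi_0,\qquad 2\log p\le\tau\le A\log p,\qquad \lambda^2\le A\log p,$$

$$C\sqrt{\log p}\le|\theta_i^*|\le p^A\quad(i\in S).$$

*(i) In probability, $\Pi(\max_{i\notin S}|\theta_i|\le b\mid y)\to1$ and*

$$\big\|\Pi(\theta_S\in\cdot\mid y)-\mathrm N_s\big(\theta^o_S,(X_S'X_S)^{-1}\big)\big\|_{TV}\to0.$$

*(ii) If also $a\phi_0>1$ and $\lambda\ge6\sqrt\tau$, then, with probability tending to one, $\theta^o$ is the unique MCP estimator and the unique posterior mode.*

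Part (ii) is an oracle property of the kind proved in [21, 22]. It is included to identify the center in (i). Under both parts, the ellipsoid

$$\{\theta_S:\|X_S(\theta_S-\hat\theta_S)\|^2\le\chi^2_{s,1-\alpha}\}$$

about the MCP estimator $\hat\theta$ has posterior probability and frequentist coverage tending to $1-\alpha$. With probability tending to one, $S$ is the set that $\hat\theta$ selects.

## 3. Discussion

The poor posteriors attached to the LASSO and to the MCP come from the customary choice of prior, and are not forced by the estimators. When $p>n$, these estimators take values in a set of Lebesgue measure zero, so they constrain the prior only weakly. The term $R$ uses this freedom to redistribute the mass while keeping the modes. Under the eigenvalue condition of [17, Thm. 2.7], Theorems 2.3 and 2.5 show that no such freedom exists for least squares if equivalence is required for all data. Giving up only the data for which no variable is discarded restores it.

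The prior (2.1) is not claimed to be a scale mixture of normal distributions, and $F$ is not convex. The mode is nevertheless computed by solving (1.1) itself, so the very large constant $\Gamma$ never enters the calculation. We have not optimized the constants or studied posterior sampling. Theorems 2.1 and 2.2 allow groups and general likelihoods, but Sections 2.2 and 2.3 treat only the ungrouped Gaussian model with known variance.

## Appendix A: Proof of Theorem 2.1

The function $v\mapsto v^{3/4}\exp(-\Gamma v^{1/(4p)})$ is bounded on $[0,\infty)$, and $P\ge0$. Hence $e^{-P-R}$ is at most a constant times $\prod_iu(\|\theta_i\|)^{-3p_i/4}$. In polar coordinates, the $i$th factor gives an integrand of order $t^{p_i/4-1}$ at zero and $t^{-p_i/2-1}$ at infinity. Both are integrable. ∎

## Appendix B: Proof of Theorem 2.2

Part (i) holds because $F\ge G$, with equality at a point of finite value exactly when that point lies in $\mathcal Z$.

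Let $X_i$ denote the columns of block $i$. We call $\{X_i\theta_i:\theta_i\ne0\}$ the active vectors of $\theta$.

**Lemma B.1.** *Suppose $\sum_ic_iX_i\theta_i=0$, where $c\ne0$ is supported on the nonzero blocks of $\theta$. Put $\theta_i(t)=(1+tc_i)\theta_i$ on the interval $I=\{t:1+tc_i\ge0\text{ for all }i\}$, which contains $0$ in its interior. Along this path, $g$ is constant and both $P$ and $R$ are concave. The minimum of $P$ on $I$ is attained at a finite endpoint, where a further block vanishes.*

*Proof.* The vector $X\theta(t)$ is constant and each $\|\theta_i(t)\|$ is affine in $t$. So $g$ is constant and $P$ is concave. The function $R^{4/3}$ is a multiple of the geometric mean of $3p$ nonnegative concave functions of $t$. Thus $R^{4/3}$ is concave, and so is $R$.

Since $c\neq0$, $I$ is a compact interval or a closed half-line. A nonnegative concave function on such a set is minimized at a finite endpoint. ∎

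For ungrouped least squares, repeated use of the lemma shows that $G$ has a minimizer. Indeed, it suffices to minimize over the finitely many coordinate subspaces with independent columns, and $G$ is coercive on each.

*Part (ii).* If $\theta\notin\mathcal Z$, its $L$ active vectors are dependent. Lemma B.1 then gives a point of $\mathcal Z$ at which $G$ is no larger. Therefore $\inf F=\inf G$ and $\arg\min F=\mathcal Z\cap\arg\min G$, and this set is nonempty if $G$ has a minimizer.

Let $a<\infty$, and suppose $\theta\notin\mathcal Z$ minimizes $G$. The concave function $P(\theta(t))$ has an interior minimum, so it is constant on $I$. Near a finite endpoint, however, the vanishing block has norm in $(0,a\lambda)$ and contributes a strictly concave term. This is a contradiction.

*Part (iii).* A concave function has no strict interior local minimum. By Lemma B.1, a strict local minimizer $\theta$ of either $F$ or $G$ has independent active vectors, and hence lies in $\mathcal Z$. If $\theta$ is a strict local minimizer of $G$, it is one of $F$, since $F\ge G$ and $F(\theta)=G(\theta)$.

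Conversely, let $\theta$ be a strict local minimizer of $F$, and let $U$ index its nonzero blocks. Suppose $\theta^k\to\theta$, with $\theta^k\ne\theta$ and $G(\theta^k)\le G(\theta)$. Then $\theta^k\notin\mathcal Z$ for large $k$. Choose $c^k\ne0$ with

$$\sum_ic_i^kX_i\theta_i^k=0,\qquad\sum_{i\notin U}c_i^k\|\theta_i^k\|=0.$$

This is possible because the system has rank at most $L-1$. Lemma B.1 gives $\tilde\theta^k=\theta^k(t_k)\in\mathcal Z$ with

$$F(\tilde\theta^k)=G(\tilde\theta^k)\le G(\theta^k)\le F(\theta).$$

The sum $\sum_{i\notin U}\|\tilde\theta^k_i\|=\sum_{i\notin U}\|\theta^k_i\|$ is positive and tends to zero. Since $X\tilde\theta^k=X\theta^k$, it follows that $\sum_{i\in U}t_kc_i^kX_i\theta_i^k\to0$. The vectors $X_i\theta^k_i$, $i\in U$, have independent limits, so $t_kc^k_i\to0$ for $i\in U$. Thus $\tilde\theta^k\to\theta$ with $\tilde\theta^k\ne\theta$, contradicting strictness.

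*Part (iv).* The LASSO estimator minimizes $F$ by (ii). Let $\theta$ be any local minimizer of $F$.

Suppose first that $\theta\notin\mathcal Z$. Along the path of Lemma B.1, the concave function $P+R$ is constant near $t=0$, so $R$ is affine there. Since $R^{4/3}$ is concave, $R$ must be constant there. But $\log R$ is strictly concave, because it includes the terms $\log(1+b|\theta_i(t)|)$. This is a contradiction.

Suppose next that $\theta$ has exactly one zero coordinate, $\theta_j$. On the hyperplane $\{\theta_j=0\}$, $F$ equals the convex function $G$, so $\theta$ is the unique minimizer of $G$ there. Its $p-1$ active vectors are dependent, which contradicts Lemma B.1.

Hence $\theta$ has two zero coordinates, and $F=G$ on every coordinate line through $\theta$. Minimality along these lines gives the Karush–Kuhn–Tucker conditions for the LASSO. ∎

## Appendix C: Proof of Theorem 2.3

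*Part (i).* Put $\bar P=\sum_iw_ia\lambda^2/2$ and $K=a\lambda+\{2\bar P/\lambda_{\min}(X'X)\}^{1/2}$. Take $\theta^0\in O=(K,\infty)^p$ and $y=X\theta^0$.

If $G(\theta)\le G(\theta^0)=\bar P$, then $\|\theta-\theta^0\|\le K-a\lambda$. This gives $P(\theta)=\bar P$, and hence $\theta=\theta^0$. So $\theta^0$ is the only minimizer, and

$$\pi_0(\theta^0)\ge\pi_0(\theta)\exp\{-\|X(\theta-\theta^0)\|^2/2\}\quad\text{for all }\theta.$$

Thus $\pi_0>0$ on $O$, and $|\log\pi_0(\theta)-\log\pi_0(\theta^0)|\le\|X(\theta-\theta^0)\|^2/2$ for $\theta,\theta^0\in O$. It follows that $\pi_0$ is a positive constant on $O$, which has infinite volume.

*Part (ii).* The function $P(\theta)+\max_iw_i\|\theta\|^2/(2a)$ is convex, so $G$ is strictly convex. Given $\theta^0$ and a subgradient $\xi$ of the weakly convex function $P$ at $\theta^0$, choose $y$ with $X'(y-X\theta^0)=\xi$. Then $\theta^0$ is the only minimizer of $G$. Consequently $P_0=-\log\pi_0$ is finite everywhere, and

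$$P_0(\theta)-P_0(\theta^0)\ge\xi'(\theta-\theta^0)-\tfrac12\|X(\theta-\theta^0)\|^2.$$

Sum this inequality over a fine partition of a segment. The quadratic terms vanish in the limit, and the linear terms are Riemann sums for the increment of $P$. So the increment of $P_0$ is at least that of $P$. Reversing the segment gives equality. ∎

## Appendix D: Proof of Theorem 2.5

Let $q$ be the posterior density of $\theta_j$ given the other coordinates. For $h\ge0$, we have $q(x+h)q(x-h)\ge q(x)^2e^{-h^2-2Kh}$. Hence

$$1=\int_0^\infty\{q(x+h)+q(x-h)\}\,dh\ge2q(x)\int_0^\infty e^{-h^2/2-Kh}dh\ge\frac{2q(x)}{1+K}.$$

The last step is Jensen's inequality for the exponential distribution with rate $1+K$.

Given the other coordinates, the event $|\theta_j-c_j|>1/\{2(1+K)\}$ therefore has probability at least $1/2$. The number of these events that occur stochastically dominates a Binomial$(p,1/2)$ variable. By Hoeffding's inequality it exceeds $p/4$ with probability at least $1-e^{-p/8}$, which gives the bound.

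For the prior in (1.2), the absolute derivative of the log marginal density is $\mathrm E(\gamma_j\mid\theta_j)$. This is largest at $\theta_j=0$, where it is a truncated normal mean bounded by $\lambda+a^{-1/2}$. ∎

## Appendix E: Proofs of Theorem 2.6 and Corollary 2.7

Write $\delta=b^2$, $M=4p$ and $D=p/\delta$, so that

$$R=M(e^DV)^{1/M}.$$

Note that $p\delta\le pe^{-\tau}\le s/e$. With $h=\theta-\theta^*$, the likelihood ratio is $\Lambda(\theta)=\exp(\epsilon'Xh-\|Xh\|^2/2)$. Let $Q_T$ be the projection onto the span of the columns indexed by $T$.

The following lemma uses Maurey's sampling argument [9].

**Lemma E.1.**

*(i) With probability at least $1-e^{-t}$, for all $\theta$,*

$$\log\Lambda(\theta)\le-\tfrac14\|Xh\|^2+5\tau\nu(\theta)+9s\tau+4t.$$

*(ii) For any vector $h$ and any $k\ge\max\{1,9\nu(h)\}$,*

$$\sqrt{\phi(k)}\,\|h\|\le\|Xh\|+6\sqrt{\tau\nu(h)}.$$

*Proof.* Put $q_i=\min\{|h_i|/(2\sqrt\tau),1\}$. Independently over $i$, let $\tilde h_i=h_i/q_i$ with probability $q_i$, and $\tilde h_i=0$ otherwise. Let $T$ be the support of $\tilde h$. Then $\mathrm E\tilde h=h$ and $\mathrm E|T|=\nu(h)$. Since $\operatorname{Var}\tilde h_i\le4\tau q_i$, both $\mathrm E\|\tilde h-h\|^2$ and $\mathrm E\|X(\tilde h-h)\|^2$ are at most $4\tau\nu(h)$.

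Some realization therefore satisfies

$$\tau|T|+\|\tilde h-h\|^2+\|X(\tilde h-h)\|^2\le9\tau\nu(h).$$

The triangle inequality and $\phi(k)\le1$ give (ii).

For (i), we have $\mathrm E\exp(\|Q_T\epsilon\|^2/4)\le2^{|T|/2}$ for each fixed $T$. So the event

$$\|Q_T\epsilon\|^2\le4(\tau|T|+s+t)\quad\text{for all }T$$

fails with probability at most $(1+\sqrt2e^{-\tau})^pe^{-s-t}\le e^{-t}$. On this event, average the inequality $\epsilon'X\tilde h\le\|Q_T\epsilon\|^2+\|X\tilde h\|^2/4$ over $\tilde h$. This gives

$$\epsilon'Xh\le\tfrac14\|Xh\|^2+5\tau\nu(h)+4s+4t.$$

Finally, $\nu(h)\le s+\nu(\theta)$ and $\tau\geq1$. ∎

The posterior expectation in Theorem 2.6 is a ratio $\mathcal N/\mathcal D$, with $\mathcal D=\int\Lambda e^{-P-R}d\theta$.

*The numerator.* For $z>0$, we have $z\ge(1-\delta)(1+\log z)$. Taking $z=(e^DV)^{1/M}$ gives

$$e^{-R}\le e^{-M-D+p+4p\delta}\,V^{\delta-1}.$$

The definition of $B$ gives $-P(\theta)\le-P(\theta^*)+B+\|Xh\|^2/8$. On the event of Lemma E.1(i), therefore,

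$$\mathcal N\le\exp\{-P(\theta^*)-M-D+p+B+13s\tau+4t\}\,(2I)^p,$$

where

$$I=\int_0^\infty\exp\Big\{6\tau\min\Big(\frac{x}{2\sqrt\tau},1\Big)+\tau1_{[x>b]}\Big\}u(x)^{\delta-1}dx.$$

On $(0,b]$ the exponential factor is at most $1+e^{7\tau}x$, and elsewhere it is at most $e^{7\tau}$. The ranges $(0,b]$, $(b,1]$ and $(1,\infty)$ thus contribute at most $\delta^{-1}+be^{7\tau}$, $8\tau e^{7\tau}$ and $2e^{7\tau}/b$, respectively. Since $b+8\tau\le1/b$,

$$I\le\delta^{-1}(1+3be^{7\tau})=\delta^{-1}(1+3e^{-\tau})\le\delta^{-1}e^{2s/p}.$$

Hence

$$\mathcal N\le(2/\delta)^p\exp\{-P(\theta^*)-M-D+p+B+15s\tau+4t\}. \tag{E.1}$$

*The denominator.* As in [3], we apply Jensen's inequality to a distribution that is symmetric about $\theta^*$. Put $m=p-s\ge2$ and $H=2\sum_{i\in S}\log(1+b+b|\theta_i^*|)$, and let $\theta$ be uniform on

$$\mathcal K=\Big\{\theta:\ \|\theta-\theta^*\|_\infty\le1,\ \prod_{i\notin S}|\theta_i|\le e^{-D-H}\Big\}.$$

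The variables $-\log|\theta_i|$, $i\notin S$, are independent standard exponentials conditioned to have sum at least $D+H$. The Gamma tail formula gives

$$\operatorname{vol}\mathcal K\ge2^pe^{-D-H}D^{m-1}/(m-1)!.$$

Given that their sum is $x$, each of these variables has density at most $(m-1)/x\le\delta$. Thus $\mathrm E|\theta_i|\le\delta$ for $i\notin S$, and $\mathrm E\|h\|_1\le s+p\delta\le2s$.

The signs of the $h_i$ are independent and symmetric given their absolute values. It follows that $\mathrm E\,\epsilon'Xh=0$ and $\mathrm E\|Xh\|^2\le\mathrm E\|h\|^2\le2s$. Also $P(\theta)\le P(\theta^*)+\lambda\|h\|_1$.

On $\mathcal K$ we have $e^DV\le\prod_{i\notin S}(1+b|\theta_i|)^2$. The arithmetic–geometric mean inequality with $M$ factors then gives $R\le M+2\|h\|_1$. Jensen's inequality now yields, for every $y$,

$$\mathcal D\ge\frac{2^pD^{m-1}}{(m-1)!}\exp\{-P(\theta^*)-M-D-H-5s-2s\lambda\}. \tag{E.2}$$

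*The ratio.* Using $k!\le e\sqrt k\,(k/e)^k$ and $s\tau\ge\log(ep)$,

$$\frac{e^p\delta^{-p}(m-1)!}{D^{m-1}}\le e\sqrt p\,(e/\delta)^{s+1}\le e^{35s\tau}.$$

Moreover $H\le s+2\sum_{i\in S}\log(1+b|\theta^*_i|)$. Dividing (E.1) by (E.2) gives $\mathcal N/\mathcal D\le e^{r+4t}$, which proves Theorem 2.6.

*The corollary.* By Jensen's inequality, the posterior mean of $\|Xh\|^2$ is at most $8(r+4t)$ with probability at least $1-e^{-t}$. Integration over $t$ gives the first claim.

For the second, take $t=r/4$. By Markov's inequality, with posterior probability at least $1-e^{-r}$,

$$\tfrac18\|Xh\|^2+\tau\nu(\theta)+\tau|\theta|_b\le3r. \tag{E.3}$$

On this set $\tau\nu(h)\le4r$. Lemma E.1(ii) then gives $\sqrt{\phi(36r/\tau)}\,\|h\|\le(\sqrt{24}+12)\sqrt r\le17\sqrt r$. ∎

## Appendix F: Proof of Theorem 2.8

We keep the notation of Appendix E. Constants implicit in $O(\cdot)$ depend only on $a$, $A$ and $\phi_0$, and $C$ is chosen large in terms of them. The hypotheses give $b\le p^{-16}$ and $r\le C_1s\tau$ for some $C_1=C_1(a,A)$.

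Let $\epsilon^o=y-X\theta^o=(I_n-Q_S)\epsilon$. We work on the intersection of the event of Lemma E.1(i), for $t=r/4$, with the events

$$\max\big\{\|X'\epsilon\|_\infty,\ \|X'\epsilon^o\|_\infty,\ \sqrt{\phi_0}\,\|\theta^o-\theta^*\|_\infty\big\}\le2\sqrt{\log p}, \tag{F.1}$$

$$\|(Q_{T\cup S}-Q_S)\epsilon\|^2\le8|T\setminus S|\log p\quad\text{for all }T. \tag{F.2}$$

Gaussian tail bounds show that (F.1) fails with probability at most $6/p$. The chi-squared bound used in Lemma E.1 shows that (F.2) fails with probability at most $\sum_{j\ge1}(\sqrt2/p)^j$. So the intersection has probability tending to one.

*Step 1: localization.* For each $\theta$, let $T=\{i:|\theta_i|>b\}$, and let $\theta^T$ be $\theta$ with its other coordinates set to zero. By (E.3) and Corollary 2.7, the set

$$\mathcal L=\{\theta:\ |T|\le3C_1s,\ \|\theta^T-\theta^*\|_1\le p^2\}$$

has posterior probability tending to one.

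Put $W=\prod_i(1+b|\theta^*_i|)^2$. Since $\|\theta-\theta^T\|_1\le pb$ and $p^3b\to0$, the following hold uniformly on $\mathcal L$:

$$\Lambda(\theta)e^{-P(\theta)}=(1+o(1))\,\Lambda(\theta^T)e^{-P(\theta^T)},\qquad V(\theta)=(1+o(1))\,\omega\prod_{i\notin T}|\theta_i|.$$

Here $\omega=W\prod_{i\in T}\min(|\theta_i|,1)$, and $|\log\omega|=O(p\log p)$.

*Step 2: integrating out the small coordinates.* Let $m=p-|T|\ge2$ and $x_0=D+\log\omega+m\log b$. Under the uniform distribution on $[-b,b]^m$, the variable $x=\sum_i\log(b/|v_i|)$ is Gamma$(m,1)$. The substitution $z=x_0-x$ gives

$$\int_{[-b,b]^m}\exp\Big\{-M\Big(e^D\omega\prod_i|v_i|\Big)^{1/M}\Big\}dv=\frac{2^me^{-D}C_M}{\omega\,(m-1)!}\;\mathrm E(x_0-Z)_+^{m-1}. \tag{F.3}$$

In this formula $C_M=\int\exp(z-Me^{z/M})dz$, and $Z=M\log(Y/M)$ with $Y\sim\text{Gamma}(M,1)$.

Since $\mathrm EZ\le0$, Jensen's inequality bounds the expectation below by $x_0^{m-1}$. For an upper bound, put $\eta=M(m-1)/x_0=O(p\delta)$. Then

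$$\mathrm E(x_0-Z)_+^{m-1}\le x_0^{m-1}\,\mathrm E(M/Y)^\eta\le x_0^{m-1}\Big(\frac M{M-1}\Big)^\eta.$$

Also $(x_0/D)^{m-1}=1+O(p\delta\log p)$. The expectation is therefore $(1+o(1))D^{m-1}$, uniformly. The left side of (F.3) is monotone in $\omega$, so the factor $1+o(1)$ in $V$ does not affect this estimate.

It follows that, on $\mathcal L$, the posterior density of $(T,\theta_T)$ is proportional to $1+o(1)$ times

$$c_{|T|}\,\Lambda(\theta^T)\prod_{i\in T}\frac{e^{-\rho(|\theta_i|)}}{\min(|\theta_i|,1)},\qquad c_j=\frac{(2D)^{-j}}{(p-j-1)!}. \tag{F.4}$$

The weights satisfy $(2D)^{-1}\le c_{j+1}/c_j\le b^2$. This is a spike-and-slab posterior, and we compare its models in the manner of [3].

*Step 3: the dominant term.* Let $t_0=\max(1,a\lambda)$ and $U=\{i\in S:|\theta_i|>t_0\}$. When $T=U=S$, (F.4) equals $c_se^{-sa\lambda^2/2}\Lambda(\theta^S)$. This is $Z_0$ times the normal density in the theorem, where

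$$Z_0=c_se^{-sa\lambda^2/2}\Lambda(\theta^o)(2\pi)^{s/2}\det(X_S'X_S)^{-1/2}.$$

Each coordinate of that normal distribution has variance at most $1/\phi_0$. For large $C$, it therefore gives probability $1-o(1)$ to the constraints $\min_{i\in S}|\theta_i|>t_0$ and $\|\theta^S-\theta^*\|_1\le p^2$. Part (i) will follow if all other pairs $(T,U)$ together contribute $o(Z_0)$.

*Step 4: the other terms.* Fix $(T,U)$, and put $j=|T\setminus S|$ and $k=|S\setminus U|$, so that $(j,k)\ne(0,0)$. Each factor of the product in (F.4) indexed by $T\setminus U$ is at most $1/b\le2D$. Hence (F.4) is at most

$$c_se^{-sa\lambda^2/2}\,b^j\,(2De^{a\lambda^2/2})^k\,\Lambda(\theta^T).$$

Let $d=\theta^T-\theta^o$ and $v=(I_n-Q_U)Xd$. The vector $v$ does not depend on $\theta_U$, and

$$\int_{\mathbb R^U}\Lambda(\theta^T)\,d\theta_U=\Lambda(\theta^o)(2\pi)^{|U|/2}\det(X_U'X_U)^{-1/2}\exp\big(v'\epsilon^o-\|v\|^2/2\big).$$

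Because the columns have norm at most one, $\det(X_U'X_U)\ge\det(X_S'X_S)$. By (F.2), $v'\epsilon^o\le8j\log p+\|v\|^2/4$.

The sparse eigenvalue condition gives $\|v\|^2\ge\phi_0\|d_{(T\cup S)\setminus U}\|^2$. For $i\in S\setminus U$ and large $C$, (F.1) gives $|d_i|\ge\frac12C\sqrt{\log p}$. Therefore

$$\tfrac14\|v\|^2\ge\tfrac1{32}\phi_0C^2k\log p+\tfrac18\phi_0\|d_{T\setminus U}\|^2.$$

Integration over $\theta_{T\setminus U}$ contributes a factor of at most $(8\pi/\phi_0)^{(j+k)/2}$. There are at most $p^j(2p)^k$ pairs with given $(j,k)$. The total contribution is thus at most $Z_0\sum_{(j,k)\ne(0,0)}\xi_1^j\xi_2^k$, where

$$\xi_1=(8\pi/\phi_0)^{1/2}p^9b,\qquad \xi_2=(8\pi/\phi_0)^{1/2}\,4pD\,e^{a\lambda^2/2}\,p^{-\phi_0C^2/32}.$$

We have $b\le p^{-16}$, $D\le p^{1+16A}$ and $e^{a\lambda^2/2}\le p^{aA/2}$. Both $\xi_1$ and $\xi_2$ tend to zero when $C$ is large, which proves (i).

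*Step 5: the mode.* Under the conditions of (ii), $a>1$ and $\lambda\ge6\sqrt\tau$. The bound $\rho(x)\ge\frac\lambda2\min(x,a\lambda)$ then gives $P\ge6\tau\nu$.

Let $\hat\theta$ minimize $G$, and put $h=\hat\theta-\theta^*$. Since $P(\hat\theta)-P(\theta^*)\le\log\Lambda(\hat\theta)$, Lemma E.1(i) gives

$$\tfrac14\|Xh\|^2+\tau\nu(\hat\theta)=O(s\tau).$$

Thus $\nu(h)=O(s)$, and $\|h\|=O(\sqrt{s\tau})$ by Lemma E.1(ii). It follows that

$$\|h\|_1\le2\sqrt\tau\,\nu(h)+\sqrt{\nu(h)}\,\|h\|=O(s\sqrt\tau).$$

Now let $d=\hat\theta-\theta^o$ and $k=\lfloor Cs\rfloor$. We use the transfer inequality [8]

$$\|Xd\|^2\ge\phi_0\|d\|^2-\frac{\|d\|_1^2}{k-1}.$$

To verify it, average $k$ independent vectors, each equal to $\|d\|_1\operatorname{sign}(d_i)e_i$ with probability $|d_i|/\|d\|_1$. The quadratic form of $X'X-\phi_0I_p$ is nonnegative at this $k$-sparse average, and taking expectations gives the inequality.

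By (F.1), $\min_{i\in S}|\theta^o_i|\ge a\lambda$ and $\|X'\epsilon^o\|_\infty\le\lambda/2$. Using also $X_S'\epsilon^o=0$ and $\|d\|_1^2\le2s\|d\|^2+2\|d_{S^c}\|_1^2$, we obtain

$$
\begin{aligned}
0\ge G(\hat\theta)-G(\theta^o)&\ge\frac\lambda2\|d_{S^c}\|_1+\frac12\|Xd\|^2-\frac{\|d\|^2}{2a}\\
&\ge\|d_{S^c}\|_1\Big(\frac\lambda2-\frac{\|d_{S^c}\|_1}{k-1}\Big)+\frac12\Big(\phi_0-\frac1a-\frac{2s}{k-1}\Big)\|d\|^2.
\end{aligned}
$$

Since $\|d_{S^c}\|_1\le\|h\|_1=O(s\sqrt\tau)$, both brackets are positive for large $C$. Hence $d=0$. Finally $\theta^o\in\mathcal Z$, so Theorem 2.2(i) shows that it is the unique posterior mode. ∎
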